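# Symmetric Functions in Threshold Networks: $\sqrt{2n}+O(1)$ Gates at Depth Three and Asymptotically Optimal Size at Every Greater Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Siu, Roychowdhury, and Kailath proved that every symmetric Boolean function of $n$ variables has a depth-3 network of $2\sqrt n+O(1)$ threshold gates. In their model, where connections may skip layers, we lower this bound to $\sqrt{2n+2}+5$. This is within six gates of optimal among depth-3 networks that read the inputs only through their sum. For every fixed depth $d\ge4$, we show that the worst-case size is
$$(2+o(1))\sqrt{\frac{d-1}{d-2}}\,\sqrt{\frac{n}{\log_2 n}}.$$
Here the upper bound uses integer weights of magnitude $O(n)$. The lower bound allows arbitrary real weights and holds for almost all symmetric functions. The corresponding asymptotics for arbitrary Boolean functions at fixed depth $d\ge4$ follow.

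***Index Terms*—** Depth–size tradeoffs, neural networks, Shannon function, symmetric functions, threshold circuits.

## I. Introduction

Networks of threshold gates are a basic model of neural computation. The number of gates measures hardware, and the number of layers measures parallel time. Symmetric functions, which include parity and majority, have long been the test case for trading one resource against the other.

Write $[P]$ for 1 if the statement $P$ holds and 0 otherwise. A *threshold gate* computes $[w_0+\sum_i w_iy_i\ge0]$ from its inputs $y_i$, with real weights $w_i$. A *network* is an acyclic circuit of such gates, in which a gate may read the input variables and any earlier gates. Its *size* is the number of gates, including the output gate. Its *depth* is the largest number of gates on a path to the output. "Depth $d$" means depth at most $d$, and logarithms have base 2.

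Muroga [7] and Minnick [6] computed every symmetric function in depth 2 with a linear number of gates. Siu, Roychowdhury, and Kailath [10] obtained $2\sqrt n+O(1)$ gates in depth 3; see also Red'kin [9]. They asked whether greater depth gives a further reduction.

The order of magnitude at large depth follows from classical work. Nechiporuk [8] and Lupanov [4] showed that, with unrestricted depth, the hardest Boolean functions of $\lambda$ variables have size $(2+o(1))\sqrt{2^\lambda/\lambda}$. The binary digits of the sum of $n$ bits can be computed with $O(\log n)$ gates [3], or with $O(n^\epsilon)$ gates in a depth depending only on $\epsilon$ [10]. Applying Lupanov's synthesis to these digits gives $O(\sqrt{n/\log n})$ gates, so we do not claim this order as new. The problem is also the subject of a report by Spielman [11], which we have not been able to consult.

These results suggest a finer question: *how many gates are needed at each given depth?* We improve the bound at depth 3 and answer the question asymptotically at every greater depth.

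### A. Definitions and Summary of Main Results

*Definition:* A function $f:\{0,1\}^n\to\{0,1\}$ is *symmetric* if $f(x)=\varphi(s)$ for some $\varphi$, where $s=x_1+\dots+x_n$. Let $S_d(n)$ be the least size that suffices for every such function in depth $d$.

*Definition:* A *sum network* is a network in which each gate gives equal weights to $x_1,\dots,x_n$. It can be regarded as a network with the single input $s$.

The depth-3 networks for symmetric functions in [10] are sum networks. In Section II we show that
$$S_3(n)<\sqrt{2n+2}+5,$$
again with sum networks. We also show that a depth-3 sum network for parity needs at least $\sqrt{2n+2}-1$ gates.

In Section III we prove that, for every fixed $d\ge4$,
$$S_d(n)\sim\gamma_d\sqrt{\frac n{\log n}},\qquad\text{where }\gamma_d=2\sqrt{\frac{d-1}{d-2}}.$$
This result concerns all networks, not only sum networks. In particular, one layer more than in [10] brings the size down to $(1+o(1))\sqrt{6n/\log n}$, and each further layer strictly lowers the constant. To our knowledge, the leading constant was not previously known at any fixed depth $d\ge4$.

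Section IV treats arbitrary Boolean functions, and Section V states what remains open.

## II. Implementing Symmetric Functions in Depth Three

Let $\langle m\rangle=\{0,\dots,m-1\}$. An *$i$-form* is an affine function, with integer coefficients, of $s$ and the outputs of the gates in layers $1,\dots,i$. One gate in layer $i+1$ can compare two $i$-forms. We extend $\varphi$ by zero beyond $n$.

We begin with Minnick's telescoping identity [6], [10, Lemma 1].

**Lemma 1:** If $y\in\langle AB\rangle$ and $\psi:\langle A\rangle\to\mathbb Z$, then
$$\psi(\lfloor y/B\rfloor)=\psi(0)+\sum_{v=1}^{A-1}\bigl(\psi(v)-\psi(v-1)\bigr)[y\ge vB].$$

*Proof:* The brackets equal to 1 are those with $v\le\lfloor y/B\rfloor$, and their coefficients telescope. □

As in [10], the first layer divides the range of $s$ into blocks, and the second-layer gates are reused in every block. That construction spends two second-layer gates on each run of ones in a block. We instead feed the output gate a sawtooth, as in the depth-2 networks of [3], [6]. The sawtooth rises with $s$ and drops at the end of each run of ones.

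The difficulty is that the required drops depend on the block, while the output weights cannot. The next lemma gives one set of weights from which the drops of any block can be assembled.

**Lemma 2:** A purse holds $3k+2$ coins: one of value 1, $k$ of value 3, $k$ of value 4, and $k+1$ of value 5. Let $D_1,\dots,D_R\ge2$ be integers with sum $6k>0$. Then there are bits $\sigma_0,\dots,\sigma_R$ and disjoint sets of coins $C_1,\dots,C_R$ such that $C_i$ has total value
$$2D_i+\sigma_{i-1}-\sigma_i .$$

*Proof:* Each $D_i$ is a sum of twos and threes, and the required values telescope when consecutive terms are merged. We may therefore assume $D_i\in\{2,3\}$. Since the sum is $6k$, there are $3\alpha$ twos and $2\beta$ threes for integers with $\alpha+\beta=k$. Call any $\alpha$ of the twos *idle* and all other terms *active*.

Given a cut $\tau\in\{0,\dots,R\}$, define signs $\delta_i$ as follows. Idle terms receive 0. The active terms among the positions $\tau,\tau-1,\dots,1$ receive $-1,+1,-1,\dots$ in that order. So do the active terms among the positions $\tau+1,\dots,R$.

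We claim that for some $\tau<R$ the signs of the twos add up to zero. Let $\varepsilon_i$ be the signs for the cut 0. Up to a common factor $\pm1$, the signs for the cut $\tau$ are $\varepsilon_1,\dots,\varepsilon_\tau,-\varepsilon_{\tau+1},\dots,-\varepsilon_R$. So it suffices to find a zero of
$$X(\tau)=\sum_{i\le\tau,\ D_i=2}\varepsilon_i-\sum_{i>\tau,\ D_i=2}\varepsilon_i .$$
This quantity has $2\alpha$ nonzero terms, so it is even. It changes by at most 2 when $\tau$ increases by 1, and $X(R)=-X(0)$. Hence it has a zero. If $R$ is a zero then so is 0, which proves the claim.

Fix such a cut and put
$$\sigma_i=\begin{cases}1+(\delta_{i+1}+\dots+\delta_\tau)&i\le\tau,\\-(\delta_{\tau+1}+\dots+\delta_i)&i>\tau.\end{cases}$$
Each sum in parentheses is 0 or $-1$. Thus the $\sigma_i$ are bits, and $\sigma_{i-1}-\sigma_i=\delta_i+[i=\tau+1]$.

The amount $2D_i+\delta_i$ is 3, 4, 5, or 7. Pay it with one coin, or with a 3 and a 4 if it is 7. Then add the coin of value 1 to $C_{\tau+1}$. This gives the required values.

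The twos use $\alpha$ coins of each of the values 3, 4, 5. The signs of the threes add up to $\sum_i\delta_i\in\{0,-1,-2\}$, and this sum is even because there are $2\beta$ threes. Hence at most $\beta$ threes cost 7 and at most $\beta+1$ cost 5. The purse suffices. □

**Theorem 1:** Every symmetric function of $n\ge1$ variables is computed by a depth-3 sum network with fewer than $\sqrt{2n+2}+5$ gates and integer weights of magnitude $O(n)$.

*Proof:* Let $L=6k-2$ and $m=\lceil(n+1)/L\rceil$, with $k\ge1$ chosen below. Write $s=pL+u$ with $p\in\langle m\rangle$ and $u\in\langle L\rangle$. The first layer consists of the gates $[s\ge vL]$ for $1\le v<m$. By Lemma 1, every integer function of $p$ is a 1-form, and so is $u$.

Fix $p$ and consider the binary string
$$1,\ \varphi(pL),\ \dots,\ \varphi(pL+L-1),\ 0,$$
with positions numbered $-1,\dots,L$. It splits into pieces, each a nonempty run of ones followed by a nonempty run of zeros. Their lengths $D_1,\dots,D_R$ add up to $6k$. Put $c_i=-1+D_1+\dots+D_i$, so that piece $i+1$ starts at position $c_i$. Let $t_i$ be the position of the first zero of piece $i$.

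Apply Lemma 2. For a coin $\kappa$, put $\theta_\kappa(p)=t_i$ if $\kappa\in C_i$, and $\theta_\kappa(p)=L$ if $\kappa$ is unused. Doing this for every $p$ defines $\theta_\kappa$ and $\sigma_0$ as functions of $p$.

The second layer has one gate $[u\ge\theta_\kappa(p)]$ for each coin. The output gate is $[F\ge0]$, where
$$F=2u+2+\sigma_0(p)-\sum_\kappa \operatorname{value}(\kappa)\,[u\ge\theta_\kappa(p)].$$

To check the output, set $t_0=-1$ and $t_{R+1}=\infty$, and suppose $t_i\le u<t_{i+1}$. The coins subtracted are exactly those in $C_1,\dots,C_i$. Their total value is $2(c_i+1)+\sigma_0-\sigma_i$, so
$$F=2(u-c_i)+\sigma_i .$$
Thus $F\ge0$ if and only if $u\ge c_i$. In this range of $u$, that is exactly the condition $\varphi(s)=1$.

The size is $(m-1)+(3k+2)+1$. With $z=3k-1$ and $z_0=\sqrt{(n+1)/2}\ge1$, this is less than
$$\frac{z_0^2}{z}+z+4=\sqrt{2n+2}+\frac{(z-z_0)^2}{z}+4 .$$
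Choose $k$ so that $z_0-1\le z<z_0+2$. The last fraction is at most $1/2$ if $z=2$, and less than $4/5$ if $z\ge5$. The bound on the weights is read off from Lemma 1. □

*Example:* Let $k=1$ and let a block have the values $1,0,1,0$. The padded string splits as $110\,|\,100$. The lemma gives $(\sigma_0,\sigma_1,\sigma_2)=(1,1,0)$, $C_1=\{5,1\}$, and $C_2=\{3,4\}$. Then $F=2u+3-6[u\ge1]-7[u\ge3]$ takes the values $3,-1,1,-4$, as required. For $n=9999$, the choice $k=24$ gives 145 gates for every symmetric function, whereas $2\sqrt n$ is about 200. □

Among sum networks, only the additive constant in Theorem 1 can be improved.

**Theorem 2:** A depth-3 sum network for the parity of $n$ variables has at least $\sqrt{2n+2}-1$ gates.

*Proof:* Apart from the output, let there be $m_1$ gates of depth 1 and $m_2$ of depth 2. The first layer is constant on each of at most $m_1+1$ intervals of values of $s$. On such an interval every second-layer gate is monotone in $s$. Hence both layers are constant on each of at most $(m_1+1)(m_2+1)$ intervals.

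The output is monotone on each of these intervals, so each contains at most two integers. Therefore
$$n+1\le2(m_1+1)(m_2+1)\le\tfrac12(m_1+m_2+2)^2 .\qquad\square$$

## III. Implementing Symmetric Functions in Depth Four or More

A network with $h$ hidden layers of about $m$ gates each has about $\binom h2m^2$ weights between hidden gates. To meet the counting bound proved below, we must store about $\log m$ values of $\varphi$ in each of them.

Storing that many bits in one weight by means of a permutation is an idea of Nechiporuk [8] and Lupanov [4], also used by Maass [5]. Two further problems arise here. First, the input is only the number $s$, and no layers can be spared for converting it to binary. Second, every pair of layers must be used, so the same gates must hold data for some inputs and serve as addresses for others.

### A. The Upper Bound

The following lemma assigns $\ell$-bit words to distinct gates so that the index of a gate reveals its word.

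**Lemma 3:** Let $\ell\ge7$, $Z=2^\ell$, and $K=\ell^2$. Let $m\ge\ell^6Z$ be a multiple of $K$, and put
$$M=Z\bigl(\lceil(1+1/\ell)m/Z\rceil+1\bigr).$$
Given at most $Z^2$ sequences $E:\langle m\rangle\to\mathbb Z$, there are shifts $\mu_a\in\langle Z\rangle$, for $a\in\langle m/K\rangle$, with the following property. For each given $E$ and each $p\in\langle M\rangle$, some injection $\pi:\langle m\rangle\to\langle M\rangle\setminus\{p\}$ satisfies
$$\pi(q)\equiv E(q)+\mu_{\lfloor q/K\rfloor}\pmod Z\qquad\text{for all }q.$$

*Proof:* Choose the shifts independently and uniformly. Fix $E$ and a residue modulo $Z$, and count the $q$ for which $E(q)+\mu_{\lfloor q/K\rfloor}$ has that residue. The count is a sum of independent variables in $[0,K]$, one for each shift, and its mean is $m/Z$. By the Chernoff bound, it exceeds $(1+1/\ell)m/Z$ with probability at most
$$\exp\bigl(-m/(3\ell^2KZ)\bigr)\le e^{-\ell^2/3}.$$
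Since $Z^3e^{-\ell^2/3}<1$, some choice of shifts keeps every count within this bound. Each residue class has at least $(1+1/\ell)m/Z$ members in $\langle M\rangle\setminus\{p\}$, so the injections exist. □

**Theorem 3:** Fix $d\ge4$. Every symmetric function of $n$ variables is computed by a depth-$d$ sum network of size at most
$$\Bigl(1+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr)\gamma_d\sqrt{\frac n{\log n}},$$
with integer weights of magnitude $O(n)$. The implied constants depend only on $d$.

*Proof:* Let $h=d-1\ge3$ and $J=\binom h2$. Put
$$\ell=\lfloor\tfrac12\log n-7\log\log n\rfloor,\qquad Z=2^\ell,\qquad K=\ell^2 .$$
Let $m$ be the least multiple of $K$ with $Jm^2\ell\ge n+1$. For large $n$ we have $\ell\ge7$, $\ell^6Z\le\sqrt n/\log n\le m$, and $Jm\le Z^2$. Define $M$ as in Lemma 3. The construction has five steps.

*Step 1: Arranging the values of $\varphi$.* Let $L=Jm\ell$ and write
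$$s=pL+u,\qquad u=cK+b,\qquad p\in\langle m\rangle,\quad u\in\langle L\rangle,\quad b\in\langle K\rangle .$$
Divide the range of $u$ into $J$ consecutive *segments* of length $m\ell$, labeled by the pairs $(i,j)$ with $1\le i<j\le h$. Place $(1,2)$ last, starting at $u=u_2$. Place the segments $(2,j)$ immediately before it, starting at $u=u_1$. The other segments come first, in any order. Call a segment *ordinary* if it is not $(1,2)$.

In each segment we introduce coordinates $(q,r)\in\langle m\rangle\times\langle\ell\rangle$.

- In segment $(1,2)$, write $u-u_2=q\ell+r$.
- In an ordinary segment, write the distance from its start as $(a\ell+r)K+b$ with $a\in\langle m/K\rangle$, and put $q=aK+b$.

Segments start at multiples of $K$, so the two uses of $b$ agree. The number $c$ determines the segment, and in an ordinary segment it also determines $a$ and $r$.

Let $\operatorname{bit}_r(w)$ denote binary digit $r$ of $w\bmod Z$. Define words $D_p^{ij}(q)\in\langle Z\rangle$ by
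$$\varphi(s)=\operatorname{bit}_r\bigl(D^{ij}_p(q)\bigr)\quad\text{on segment }(i,j).$$

Apply Lemma 3 to the following $Jm$ sequences: the $D^{ij}_p$ with $j\ge3$, and the differences $q\mapsto D_p^{12}(q)-D_p^{12}(q-1)$, where $D_p^{12}(-1)=0$. We obtain shifts $\mu_a$ and injections $\pi^{ij}_p:\langle m\rangle\to\langle M\rangle\setminus\{p\}$ such that, modulo $Z$,
$$\pi_p^{ij}(q)\equiv D_p^{ij}(q)+\mu_{\lfloor q/K\rfloor}\qquad(j\ge3),\tag{1}$$
$$W_p(q):=\sum_{q'\le q}\bigl(\pi^{12}_p(q')\bmod Z\bigr)\equiv D_p^{12}(q)+\nu(q).\tag{2}$$
Here $\nu(q)=\sum_{q'\le q}\mu_{\lfloor q'/K\rfloor}$ does not depend on $p$.

Layer 1 consists of the gates $[s\ge vL]$ for $1\le v<m$. In layer 2 we put the gates $[u\ge vK]$ for $1\le v<L/K$. By Lemma 1, $u$ and all integer functions of $p$ are 1-forms, while $b$ and all integer functions of $c$ are 2-forms.

Each layer $j=2,\dots,h$ will also have $M$ *main gates* $g_{j,k}$, indexed by $k\in\langle M\rangle$.

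*Step 2: The rest of layer 2.* Let $g_{2,k}=[u\ge\theta_k(p)]$, where
$$\theta_k(p)=\begin{cases}u_1&\text{if }k=p,\\u_2+q'\ell&\text{if }k=\pi^{12}_p(q'),\\L&\text{otherwise.}\end{cases}$$
On the ordinary segments all these gates are 0, except that $g_{2,p}=1$ on the segments $(2,j)$. On segment $(1,2)$, the gates equal to 1 have the indices $p,\pi_p^{12}(0),\dots,\pi_p^{12}(q)$.

For $1\le v<m/K$, add to layer 2 a gate $o_v=[u\ge\theta'_v(p)]$. Here $\theta'_v(p)=u_2+q'\ell$ for the least $q'$ with $W_p(q')\ge vKZ$, and $\theta'_v(p)=L$ if there is no such $q'$. The sequence $W_p$ is nondecreasing and stays below $mZ$. Hence $\sum_vo_v=\lfloor W_p(q)/(KZ)\rfloor$ on segment $(1,2)$. On that segment the 2-form
$$V=\sum_k(k\bmod Z)\,g_{2,k}-(p\bmod Z)-KZ\sum_vo_v$$
therefore equals $W_p(q)\bmod KZ$.

*Step 3: Decoding segment $(1,2)$.* On this segment the 2-form $y=KV+b$ lies in $\langle K^2Z\rangle$. The pair $(c,y)$ determines $V$ and $b$, hence $u$, $q$, and $r$. By (2), it also determines
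$$\varphi(s)=\operatorname{bit}_r(V-\nu(q)).$$
So there is a table $\Gamma$ with entries in $\{0,1\}$, independent of $p$, such that $\varphi(s)=\Gamma(c,y)$ on segment $(1,2)$. Set $\Gamma(c,\cdot)=0$ when $c$ belongs to an ordinary segment.

For each $v\in\langle K^2Z\rangle$, put the two gates $[y\ge v]$ and $[y\ge v+\Gamma(c,v)]$ in layer 3. Since $y$ is always an integer, their difference is $\Gamma(c,v)[y=v]$. The sum of these differences is a 3-form $\Phi$ that equals $\varphi(s)$ on segment $(1,2)$ and 0 elsewhere.

We need one more auxiliary form. Let $\omega(c)$ be 1 on ordinary segments and 0 on segment $(1,2)$, and set $a=0$ on the latter. With $K-1$ further gates in layer 3 we obtain the 3-form
$$Q=\omega+aK+\sum_{v=1}^{K-1}[\,b\ge v+K(1-\omega)\,].$$
It equals $q+1$ on ordinary segments and 0 on segment $(1,2)$.

*Step 4: The main gates of layers $3,\dots,h$.* For $3\le j\le h$ and $1\le i<j$, let
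$$t_k^{ij}(p)=\begin{cases}-2m&\text{if }k=p,\\q'&\text{if }k=\pi_p^{ij}(q'),\\m&\text{otherwise.}\end{cases}$$
Successively for $j=3,\dots,h$, define the $(j-1)$-forms
$$\Theta_{j,k}=t_k^{1j}(p)+\sum_{i=2}^{j-1}\ \sum_{p'\in\langle m\rangle}\bigl(t_k^{ij}(p')-t_k^{1j}(p')\bigr)g_{i,p'}\tag{3}$$
and the gates
$$g_{j,k}=[\,b+\Lambda_{j,k}(c)\ge\Theta_{j,k}\,],$$
where
$$\Lambda_{j,k}(c)=\begin{cases}aK+\operatorname{bit}_r(k-\mu_a)-1&\text{on segments }(i,j),\ i<j,\\-m&\text{on segments }(j,j'),\ j'>j,\\-3hm^2&\text{on all other segments.}\end{cases}$$
We always have $|\Theta_{j,k}|\le2m+3(h-2)m^2$ and $0\le b<m$. So the third case forces $g_{j,k}=0$. In particular, all main gates of layers $3,\dots,h$ vanish on segment $(1,2)$.

Now let $u$ lie in an ordinary segment $(i,j)$. We claim that all main gates outside layer $j$ are 0, except that $g_{i,p}=1$ when $i\ge2$.

For layer 2 this was shown in Step 2. The layers above 2, other than $i$ and $j$, fall under the third case. It remains to treat layer $i$ when $i\ge3$. All main gates below that layer are then 0, so (3) gives
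$$g_{i,k}=[\,b-m\ge t_k^{1i}(p)\,].$$
As $-m\le b-m<0$, this equals $[k=p]$. The claim follows.

By the claim, (3) reduces to $\Theta_{j,k}=t_k^{ij}(p)$. Hence
$$g_{j,k}=[\,q-1+\operatorname{bit}_r(k-\mu_a)\ge t_k^{ij}(p)\,].$$
This gate is 1 for $k=p$ and for the $q$ indices $\pi_p^{ij}(q')$ with $q'<q$. For $k=\pi_p^{ij}(q)$ it equals $\operatorname{bit}_r(k-\mu_a)$, which is $\varphi(s)$ by (1). For every other $k$ it is 0. Thus, on every ordinary segment,
$$\sum_{j=3}^h\sum_kg_{j,k}=q+1+\varphi(s).$$

*Step 5: The output.* Steps 3 and 4 show that, for all $s$,
$$\varphi(s)=\Phi-Q+\sum_{j=3}^h\sum_kg_{j,k}.$$
The right side is an $h$-form because $h\ge3$. The output gate, in layer $h+1=d$, tests whether it is at least 1.

The total number of gates is at most
$$m+(h-1)M+\frac LK+\frac mK+2K^2Z+K .$$
Here $M\le(1+1/\ell)m+2Z$, $L/K=Jm/\ell$, and $K^2Z\le m/\ell^2$. So the size is $hm(1+O(1/\ell))$. Finally, $m=\sqrt{(n+1)/(J\ell)}+O(K)$ and $h\sqrt{2/J}=\gamma_d$, which gives the stated bound. Expanding the forms by Lemma 1 shows that all weights are integers of magnitude $O(n)$. □

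### B. The Lower Bound

We count functions gate by gate, following the method of Nechiporuk [8] and of Baum and Haussler [1]. We use the following bound from Cover [2]. If $1\le w\le T$, then on $T$ points in a real vector space of dimension at most $w-1$, a threshold gate can compute at most
$$2\sum_{i<w}\binom{T-1}{i}\le(eT/w)^w\tag{4}$$
different functions.

**Lemma 4:** Let $0<\epsilon<1$, and let $T$ be sufficiently large in terms of $\epsilon$. Let $P$ be a set of $T$ inputs lying in a linear subspace of dimension $\lambda\le\lceil\log T\rceil$. For every $d\ge3$, the depth-$d$ networks of size at most
$$N=\bigl\lfloor(1-\epsilon)\gamma_d\sqrt{T/\log T}\bigr\rfloor$$
compute at most $2^{(1-\epsilon)T}$ different functions on $P$.

*Proof:* Let $h=d-1$ and $U=N+\lambda+1$. Delete the gates with no path to the output, and let $m_j$ be the number of non-output gates of depth $j$. The nonzero $m_j$ form a composition of an integer less than $N$, so there are at most $2^N$ choices for them. Fix one.

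Choose the functions that the gates compute on $P$ in order of depth. Once the earlier functions are fixed, (4) applies to a gate of depth $j$ with $w=\lambda+1+\sum_{i<j}m_i\le U$. The logarithm of its number of choices is at most
$$w\log(T/U)+w\log(eU/w)\le w\log(T/U)+2U .$$
The sum of $w$ over all gates, including the output, is at most $\sum_{i<j}m_im_j+N(\lambda+2)$. By the Cauchy–Schwarz inequality,
$$\sum_{i<j}m_im_j\le\frac{h-1}{2h}N^2=\frac{2N^2}{\gamma_d^2}\le\frac{2(1-\epsilon)^2T}{\log T}.$$

Since $2\le\gamma_d\le\sqrt8$, we have $\log(T/U)=(\tfrac12+o(1))\log T$ and $NU=o(T)$, uniformly in $d$. The logarithm of the total number of functions is therefore at most $(1-\epsilon)^2T+o(T)$. This is below $(1-\epsilon)T$ for large $T$. □

**Theorem 4:** Let $0<\epsilon<1$, let $n$ be sufficiently large in terms of $\epsilon$, and let $d\ge3$. All but a fraction $2^{-\epsilon n}$ of the symmetric functions of $n$ variables need more than $(1-\epsilon)\gamma_d\sqrt{n/\log n}$ gates in depth $d$. This holds for all networks, with arbitrary real weights.

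*Proof:* Let $\lambda=\lceil\log(n+1)\rceil$. Divide the variables into $\lambda$ groups, of sizes $1,2,\dots,2^{\lambda-2}$ and $n+1-2^{\lambda-1}$. The last size is at most $2^{\lambda-1}$, so every $s\in\{0,\dots,n\}$ is the total size of some collection of groups. For each $s$, choose one input of sum $s$ that is constant on every group.

These $n+1$ inputs lie in a subspace of dimension $\lambda$, and the $2^{n+1}$ symmetric functions have distinct restrictions to them. Apply Lemma 4 with $T=n+1$. □

Theorems 3 and 4 together determine the tradeoff.

**Corollary 1:** For every fixed $d\ge4$, $S_d(n)\sim\gamma_d\sqrt{n/\log n}$.

*Remark 1:* Theorem 4 is uniform in $d$, and $S_d(n)$ is nonincreasing in $d$. Hence $S_d(n)\sim2\sqrt{n/\log n}$ whenever $d$ tends to infinity with $n$, however slowly. No fixed depth attains the constant 2.

## IV. Realizing Arbitrary Boolean Functions

As observed in [3] and [10], any Boolean function of $n$ variables is a function of the single integer $s=\sum_i2^{i-1}x_i$. This gives a fixed-depth counterpart of the Nechiporuk–Lupanov theorem.

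**Corollary 2:** Fix $d\ge4$ and allow unrestricted weights. Every Boolean function of $n$ variables has a depth-$d$ network of at most $(\gamma_d+o(1))\sqrt{2^n/n}$ gates, and almost all need at least $(\gamma_d-o(1))\sqrt{2^n/n}$.

*Proof:* For the upper bound, apply Theorem 3 with $2^n-1$ in place of $n$, and substitute the weighted sum for $s$ in every gate. For the lower bound, apply Lemma 4 with $P=\{0,1\}^n$. □

## V. Concluding Remarks

We have reduced the depth-3 bound of [10] asymptotically by a factor of $\sqrt2$, and found the asymptotic worst-case size of symmetric functions at every greater depth. The depth-3 construction applies to all $n$. The parameters in Theorem 3 were not optimized, and they require $n$ to be very large.

We have not determined the asymptotics of $S_3(n)$. Theorem 2 covers only sum networks, and for general depth-3 networks Theorem 4 gives only $(1-o(1))\sqrt{8n/\log n}$. It remains open whether unequal input weights can improve the leading constant of Theorem 1.

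## References

[1] E. B. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Comput.*, vol. 1, pp. 151–160, 1989.

[2] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

[3] W. Kautz, "The realization of symmetric switching functions with linear-input logical elements," *IRE Trans. Electron. Comput.*, vol. EC-10, 1961.

[4] O. B. Lupanov, "On synthesis of threshold circuits" (in Russian), *Problemy Kibernetiki*, vol. 26, pp. 109–140, 1973.

[5] W. Maass, "Neural nets with superlinear VC-dimension," *Neural Comput.*, vol. 6, pp. 877–884, 1994.

[6] R. Minnick, "Linear-input logic," *IRE Trans. Electron. Comput.*, vol. EC-10, 1961.

[7] S. Muroga, "The principle of majority decision logic elements and the complexity of their circuits," in *Proc. Int. Conf. Inform. Processing*, Paris, 1959.

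[8] E. I. Nechiporuk, "On the synthesis of networks from threshold elements" (in Russian), *Problemy Kibernetiki*, vol. 11, pp. 49–62, 1964.

[9] N. P. Red'kin, "Synthesis of threshold circuits for certain classes of Boolean functions" (in Russian), *Kibernetika*, no. 5, pp. 6–9, 1970.

[10] K.-Y. Siu, V. P. Roychowdhury, and T. Kailath, "Depth–size tradeoffs for neural computation," *IEEE Trans. Comput.*, vol. 40, pp. 1402–1412, 1991.

[11] D. A. Spielman, "Computing arbitrary symmetric functions," Tech. Rep., Dept. of Computer Science, Yale University, 1992.
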